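# Multi-Task Bayesian Optimization with Single-Task Regret at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-validation and simulator calibration require maximizing the average of $M$ correlated black-box functions while evaluating one of them per round. Shen et al. proved that their algorithm MT-GPUCB has regret $O(\sqrt{T\beta_T\gamma_T})$ for this problem, where the information gain $\gamma_T$ can grow polynomially in $M$. Treating a random task as extra noise removes $M$, but it forfeits the fast rates that accurate evaluations allow. This paper shows that neither loss is necessary. We propose multi-task multilevel phased elimination (MT-MPE) and bound its regret under all three conditions of Shen et al., for every noise level $\sigma\ge 0$. For Matérn kernels and objectives of bounded norm, it attains the single-task minimax rate up to logarithms, for every number of tasks and every task kernel. A finer bound depends on the eigenvalues of the task kernel and has a matching lower bound for each spectrum. Without noise and with smoothness $\nu\ge d$, the regret is polylogarithmic, whereas every deterministic algorithm, including MT-GPUCB, can incur regret of order $\sqrt{M}$. Under smooth Gaussian process priors, the tasks contribute only an additive term, which we determine up to logarithms for exchangeable tasks.

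**Keywords:** Multi-task Bayesian Optimization; Randomized Task Selection; Minimax Regret; Multilevel Monte Carlo.

## 1 Introduction

Many design problems have an average as their objective. A hyperparameter setting is scored by its mean error over cross-validation folds, and a material parameter by its mean simulation error over operating conditions. Each fold or condition is a *task*. Evaluating a task is expensive, but the result is often nearly or exactly deterministic.

Multi-task Bayesian optimization (Swersky et al., 2013; Toscano-Palmerin and Frazier, 2018) saves evaluations by querying one task per round. Shen et al. (2023) extended GP-UCB (Srinivas et al., 2012) to this setting. They proved that, with high probability, the cumulative regret of their algorithm MT-GPUCB satisfies

$$R_T\le\sqrt{\frac{8\,T\beta_T\gamma_T}{\log(1+\sigma^{-2})}}+2. \tag{1}$$

Here $\beta_T$ is a confidence parameter and $\gamma_T$ is the maximum information gain over all design–task pairs. The result covers Gaussian process (GP) priors on finite and continuous domains, and functions of bounded norm in a reproducing kernel Hilbert space (RKHS).

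Bound (1) has two drawbacks. It pays for learning every task, although only the average matters. Also, for kernels with unit diagonal it never falls below order $\sqrt T$, however small the noise is. With a single noise-free task and a Matérn kernel of smoothness $\nu$ in dimension $d$, regret $\tilde O(T^{(1-\nu/d)_+})$ is achievable (Iwazaki and Takeno, 2025).

Our aim is to remove both drawbacks at once. The contributions are the following.

- MT-MPE has a regret bound under all three conditions of Shen et al. for every $\sigma\geq0$ (Theorem 1). The bound is uniform in $M$, and at fixed noise it is never worse than (1) up to logarithms (Corollary 1).
- For Matérn kernels, we determine the minimax regret up to logarithms, jointly in the horizon, the noise, the norm bound and the task spectrum. It never exceeds the single-task rate (Theorem 2).
- For $\nu>d/2$, no deterministic algorithm has this guarantee. A sharper analysis of MT-GPUCB therefore cannot give it (Theorem 3).
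- For smooth GP priors the regret is $\tilde O(\sigma\sqrt T+\min\{1/\rho,\rho T\})$, where $\rho^2$ is the mean task covariance. The second term is necessary for exchangeable tasks (Theorem 4).

**Remark 1 (Discussion on earlier rates).** There are two direct reductions to the single-task problem. The first draws a random task and treats its deviation from the average as noise, as Kirschner and Krause (2019) do for random contexts. Combined with phased elimination (Camilleri et al., 2021; Li and Scarlett, 2022), it already removes $M$ from the RKHS rate when $\sigma$ and the norm bound are constants. We do not claim that special case as new. However, its effective noise stays of order one as $\sigma\to0$. The second reduction evaluates all tasks at each point, which is the feedback studied by Chowdhury and Gopalan (2021), and then applies Iwazaki and Takeno (2025). It costs $M$ rounds per point. Table 1 compares the resulting rates.

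*Table 1: Regret without noise for a Matérn kernel, unit norm and $T\ge M$, omitting logarithms.*

| Method | Regret |
|---|---|
| Random task treated as noise | $T^{(\nu+d)/(2\nu+d)}$ |
| All tasks evaluated at each point | $M\,(T/M)^{(1-\nu/d)_+}$ |
| Any deterministic algorithm (lower bound, Theorem 3) | $\sqrt M\,(T/M)^{(1-\nu/d)_+}$ |
| MT-MPE (Theorem 2) | $T^{(1-\nu/d)_+}$ |

Under smooth GP priors, Scarlett (2018), Iwazaki (2025), Takeno and Iwazaki (2026) and Zheng (2026) obtained $\tilde O(\sqrt T)$ regret for one task at fixed noise. Theorem 4 uses their idea of localizing near the maximizer. Its new content is the dependence on the tasks, uniformly in $\sigma$.

Section 2 fixes the setting, and Section 3 describes the algorithm. Section 4 gives the general regret bound, Section 5 derives rates and lower bounds for standard kernels, and Section 6 concludes. The proofs are in the appendices.

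## 2 Theoretical Foundations of Multi-Task Bayesian Optimization

Let $f:\mathcal X\times\mathcal Z\to\mathbb R$ with $\mathcal Z=\{1,\dots,M\}$. In round $t$ the learner chooses $(x_t,m_t)$ and observes $y_t=f(x_t,m_t)+\epsilon_t$. Define

$$F(x)=\frac1M\sum_{m=1}^Mf(x,m),\qquad R_T=\sum_{t=1}^T\big(F(x^*)-F(x_t)\big),$$

where $x^*$ is a maximizer of $F$, assumed to exist. We call $F(x^*)-F(x)$ the *gap* of $x$. This is the regret of Shen et al. Their assumption that all tasks share a maximizer is not needed.

As in their work, the kernel is a known product $k_{\rm multi}=k_{\mathcal X}\otimes k_{\mathcal Z}$, with both factors at most one on the diagonal. Let $\phi$ be the feature map of $k_{\mathcal X}$.

**Tasks.** For $g:\mathcal Z\to\mathbb R$, write $\bar g=M^{-1}\sum_mg(m)$. Expand

$$k_{\mathcal Z}(m,m')=\sum_{i=1}^M\kappa_ie_i(m)e_i(m'),\qquad \kappa_1\ge\dots\ge\kappa_M\ge0,$$

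where the $e_i$ are orthonormal for the inner product $\overline{gh}$. Put $g^{[i]}=\overline{ge_i}$ and $\rho^2=M^{-2}\sum_{m,m'}k_{\mathcal Z}(m,m')$. Then

$$\sum_i\kappa_i\le1,\qquad i\kappa_i\le 1,\qquad \rho^2=\sum_i\kappa_i(\bar e_i)^2\le\kappa_1. \tag{2}$$

We assume $\rho>0$, since otherwise $F\equiv0$.

**Designs.** For $A\subset\mathcal X$ and $s>0$, define

$$\gamma_n(A,s)=\sup_{x_1,\dots,x_n\in A}\tfrac12\log\det\big(I+s^{-2}[k_{\mathcal X}(x_i,x_{i'})]_{i,i'}\big),\qquad D_A(s)=\min\{n\ge1:\gamma_n(A,s)\le n/3\}.$$

The number $D_A(s)$ is a version of the critical information gain of Du et al. (2021). It is nondecreasing in $A$ and nonincreasing in $s$, and it does not involve the tasks. We write $D=D_{\mathcal X}$.

## 3 Multi-Task Multilevel Phased Elimination

The algorithm works in phases and needs no horizon. Its inputs are specified in Theorem 1. They are finite sets $\mathcal X_j\subset\mathcal X$ with maps $\pi_j:\mathcal X\to\mathcal X_j$, numbers $\beta_j$ and $B_j$, a function $V$, and centering functions $\mu_j$ on $\mathcal X\times\mathcal Z$. Put

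$$s_l=2^{1-l}\quad(l\ge0),\qquad \Delta_j=\rho B_js_j,\qquad b_j=\lceil8\beta_j\rceil .$$

> **Algorithm 1: MT-MPE**
>
> Set $\mathcal A_1=\mathcal X$. For $j=1,2,\dots$:
>
> 1. Set $\mathcal C_j=\pi_j(\mathcal A_j)$. Choose an anchor $x^0\in\mathcal C_j$ and evaluate it once on any task.
> 2. **Step 1.** Build designs $S_0,\dots,S_j\subset\mathcal C_j$ of increasing accuracy.
> 3. **Step 2.** Compute the estimate $Z(\cdot)$ in (8) in each of $b_j$ runs, using fresh evaluations.
> 4. **Step 3.** Let $\hat F_j$ be the pointwise median of the runs. Set $\mathcal A_{j+1}=\{x\in\mathcal A_j:\hat F_j(\pi_jx)\ge\max_{\mathcal C_j}\hat F_j-6\Delta_j\}$.

**Step 1: choice of design points.** Let $\mathrm{rad}_j=\max_{x\in\mathcal C_j}\|\phi(x)-\phi(x^0)\|\le2$. Call a level $l\le j$ *active* if $s_l<\mathrm{rad}_j$. For an inactive level, such as $l=0$, set $S_l=\{x^0\}$ and $u_l(x)=1$.

For an active level, start with $S=\emptyset$. As long as some $x\in\mathcal C_j$ satisfies

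$$k_{\mathcal X}(x,x)-k_S(x)^\top(K_S+s_l^2I)^{-1}k_S(x)>s_l^2, \tag{3}$$

add such a point to $S$. Here $K_S$ and $k_S(x)$ are the kernel matrix and kernel vector of $S$. Call the final set $S_l$, and put $u_l(x)=(K_{S_l}+s_l^2I)^{-1}k_{S_l}(x)$.

**Step 2: choice of tasks.** We first give a rule that estimates $\bar g$ from $N$ noisy values of a function $g:\mathcal Z\to\mathbb R$. Let $N'=\min(N,M)$ and $H=\sum_{i\le N'}1/i$, and define

$$P(m,m')=\sum_{i\le N'}\frac{e_i(m)e_i(m')}{iH},\qquad \omega(m)=\frac{1+P(m,m)}2 . \tag{4}$$

Note that $\bar\omega=1$. Start from $h_0=0$. At step $\tau=1,\dots,N$, draw a fresh task $m_\tau$ with probabilities $\omega(m)/M$, receive a noisy value $z_\tau$ of $g(m_\tau)$, and update

$$h_\tau=h_{\tau-1}+\frac{z_\tau-h_{\tau-1}(m_\tau)}{2\omega(m_\tau)}P(\cdot,m_\tau). \tag{5}$$

The estimate is

$$Q=\frac1N\sum_{\tau=1}^N\Big[\bar h_{\tau-1}+\frac{z_\tau-h_{\tau-1}(m_\tau)}{\omega(m_\tau)}\Big]. \tag{6}$$

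A run applies this rule once at each active level $l$. It takes $N=N_{jl}$, the least positive integer such that

$$N^2\Delta_j^2\ge32j\big[9s_l^2B_j^2V(N)\log(eN)+2\sigma^2N\big]. \tag{7}$$

Each drawn task $m_\tau$ is evaluated at all points of $S_l$ and then at all points of $S_{l-1}$. This takes $n_{jl}=|S_l|+|S_{l-1}|$ rounds. Let $Y_\tau$ be the vector of these observations minus the corresponding values of $\mu_j$.

For each $x\in\mathcal C_j$, feed $z_\tau=w_l(x)^\top Y_\tau$ to the rule, where $w_l(x)=(u_l(x),-u_{l-1}(x))$. Denote the output by $Q_l(x)$. The same evaluations serve every $x$. The run returns

$$Z(x)=\overline{\mu_j(x,\cdot)}-\overline{\mu_j(x^0,\cdot)}+\sum_{l\text{ active}}Q_l(x), \tag{8}$$

which estimates $F(x)-F(x^0)$.

The scheme rests on two facts. Evaluating the same task on two consecutive designs isolates an increment of size $O(s_l)$, so large designs need few tasks. Moreover, without noise the rule (6) has error $\tilde O(1/N)$ on the unit ball of *every* task kernel. An error of order $1/N$ paid for $N$ steps adds only a logarithmic factor to the regret.

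Several ingredients are borrowed. The telescoping sum is the multilevel method of Heinrich and Sindambiwe (1999). Reusing a task across points is a form of common random numbers (Pearce et al., 2022). Step 1 follows the small-regularizer analysis of Iwazaki and Takeno (2025). Rule (6) combines learned control variates (Oates et al., 2017), sampling based on eigenfunctions (see Krieg, 2019, for related noise-free rates), and the least-mean-squares update (Hassibi et al., 1996). The median step goes back to Nemirovski and Yudin (1983).

## 4 Regret Analysis for Multi-Task Multilevel Phased Elimination

**Theorem 1.** *Let $\delta\in(0,1)$ and $\sigma\ge0$, and assume one of the following conditions.*

1. *$\mathcal X$ is finite, $f\sim\mathcal{GP}(0,k_{\rm multi})$, and the noise is i.i.d. $N(0,\sigma^2)$ and independent of $f$. Let $\pi_j$ be the identity.*
2. *$\mathcal X\subset[0,r]^d$ is compact and convex, and $f$ and the noise are as in condition 1. The paths of $G\sim\mathcal{GP}(0,k_{\mathcal X})$ are continuously differentiable, with $\mathbb P(\sup_x|\partial_iG(x)|>L)\le a_1e^{-(L/a_2)^2}$ for all $i$ and $L$, where $a_1\ge1$. Require $\|x-\pi_jx\|_1\le s_j/\big(a_2\sqrt{\log(2da_1/\delta)}\big)$.*
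3. *$\|f\|_{k_{\rm multi}}\le B$ and $\phi(\mathcal X)$ is totally bounded. Given the past and the current query, $\epsilon_t$ has mean zero and variance at most $\sigma^2$. Require $\|\phi(x)-\phi(\pi_jx)\|\le s_j$.*

*Take $\mathcal X_j$ of the smallest possible size, and set $\beta_j=\log(20j^3|\mathcal X_j|/\delta)$. Under conditions 1 and 2, let $\mu_j$ be the posterior mean at the start of phase $j$, and set*

$$B_j=2\sqrt{\beta_j},\qquad V(t)=\sum_i\min(i,t)\kappa_i .$$

*Under condition 3, set*

$$\mu_j=0,\qquad B_j=B,\qquad V(t)=\max_i\min(i,t)\kappa_i .$$

*There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all $T\ge1$ and all $1\le j\le J:=1+\lceil\log_2T\rceil$,*

$$R_T\le C\Big[\rho B_js_jT+\sigma\sqrt{J^3\beta_j\,T\,D(s_j)}+J^3\beta_jB_j\max_{1\le l\le j}s_lD(s_l)\sqrt{V\big(T/D(s_l)\big)}\Big]. \tag{9}$$

*Proof.* See Appendix A. ∎

The first two terms are the approximation and noise costs of optimizing the single function $F$. Variation between tasks enters only through $V$ in the third term. By (2), $V\le1$ under condition 3, and $V(t)\le\min(t,M)$ under conditions 1 and 2. Thus (9) is uniform in the number of tasks.

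**Corollary 1.** *Fix $\sigma>0$, $B$ and $\delta$, and let $\gamma=\max(1,\gamma_T)$ with $\gamma_T$ as in (1). With probability at least $1-\delta$, MT-MPE has $R_T=\tilde O(\sqrt{T\gamma})$ under conditions 1 and 2, and $R_T=\tilde O(\gamma\sqrt T)$ under condition 3.*

*Proof.* See Appendix A.3. ∎

These are the orders that (1) gives under the respective conditions.

**Remark 2 (Discussion on the conditions).** Condition 3 allows heavy-tailed noise, whereas Shen et al. require bounded noise. Total boundedness excludes no case in which (1) is sublinear. If it fails, then for some $c>0$ every finite-dimensional subspace is at distance at least $c$ from some $\phi(x)$, and $\gamma_T$ grows linearly.

## 5 Case Studies

### 5.1 Case 1: Matérn Kernels and Bounded Norm

Let $\mathcal X=[0,1]^d$, let $k_{\mathcal X}$ be a Matérn kernel of smoothness $\nu>0$, and put $\alpha=\nu/d$. In this subsection, $c,C>0$ depend only on $d$ and $k_{\mathcal X}$. Define

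$$\Psi_T=(\rho B)^{\frac d{2\nu+d}}\sigma^{\frac{2\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}+B\max_{i\le\min(T,M)}\sqrt{i\kappa_i}\,\Big(\frac Ti\Big)^{(1-\alpha)_+}. \tag{10}$$

By (2), $\Psi_T$ is at most its value for a single task of unit variance:

$$\Psi_T\le\Psi_T^{\rm single}:=B^{\frac d{2\nu+d}}\sigma^{\frac{2\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}+BT^{(1-\alpha)_+}.$$

Two families of task kernels appear in the lower bounds. Both have $\rho^2=\kappa_1$.

- An *exchangeable* kernel is $k_{\mathcal Z}(m,m')=\theta+(1-\theta)\mathbf 1\{m=m'\}$ with $\theta\in[0,1]$. It arises from one-hot encoding of folds with a common length scale. Here $\kappa_i=(1-\theta)/M$ for $i\ge2$.
- A *Walsh* kernel has $M$ a power of two, and $e_1,\dots,e_M$ are the Walsh functions in Paley order. These take values $\pm1$, and the first $2^k$ of them span the functions that are constant on $2^k$ equal consecutive blocks. Every nonnegative, nonincreasing spectrum with sum at most one occurs in this family.

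**Theorem 2.** *Assume condition 3.*

*(a) For every task kernel and every $\sigma\ge0$, with probability at least $1-\delta$, MT-MPE satisfies*

$$R_T\le C\log^5(eT/\delta)\,\Psi_T\qquad\text{for all }T\ge1.$$

*(b) Let $k_{\mathcal Z}$ be exchangeable or Walsh, and let the noise be i.i.d. $N(0,\sigma^2)$ with $0\le\sigma\le\rho B\sqrt T$. For every algorithm, there is an $f$ of norm at most $B$ for which $R_T\ge c\Psi_T$ with probability at least $1/2$.*

*(c) For an arbitrary task kernel and $0\le\sigma\le B\sqrt T$, statement (b) holds with $\rho\Psi_T^{\rm single}$ in place of $\Psi_T$.*

**Theorem 3.** *Let $k_{\mathcal Z}$ be exchangeable with $\theta\le1/2$, let the evaluations be exact, and let $T\ge M$. For every deterministic algorithm, there is an $f$ of norm at most $B$ with*

$$R_T\ge cB\sqrt M\,(T/M)^{(1-\alpha)_+}.$$

*Proof of Theorems 2 and 3.* See Appendix B. ∎

Theorem 3 covers MT-GPUCB with any confidence parameters, any regularization and any fixed tie-breaking rule. For $\nu\ge d$ and $T=M$, its worst-case regret is $\Omega(B\sqrt T)$, while that of MT-MPE is $O(B\log^5(eT/\delta))$. In the instances for Theorems 2(b) and 3, all tasks have a common maximizer.

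**Remark 3 (Discussion on the norm bound).** The joint norm $B$ may itself grow with $M$, and the spectral form (10) remains sharp in that case. Suppose we know only that $M^{-1}\sum_m\|f(\cdot,m)\|_{k_{\mathcal X}}^2\le1$. This is the case $\theta=0$, $B=\sqrt M$. Up to logarithms, the noise-free minimax regret is then

$$\max_{i\le\min(T,M)}\sqrt i\,(T/i)^{(1-\alpha)_+}.$$

For $\nu\le d/2$ this is still the single-task rate $T^{1-\nu/d}$. For $\nu\ge d$ it equals $\sqrt{\min(T,M)}$.

### 5.2 Case 2: Smooth Gaussian Process Priors

**Theorem 4.** *Assume condition 2 with $|\mathcal X|>1$, and let $k_{\mathcal X}$ be squared exponential or Matérn with $\nu\ge2$.*

*(a) With probability at least $1-2\delta$, MT-MPE satisfies, for all $T\ge1$,*

$$R_T\le C\log^{7+d/4}(eT)\Big[\sigma\sqrt T+\min\big\{1/\rho,\ \rho T,\ \sqrt{V(T)}\big\}\Big].$$

*The constant $C$ depends on $\delta$, $\mathcal X$, $k_{\mathcal X}$, $a_1$ and $a_2$, but not on $M$, $k_{\mathcal Z}$ or $\sigma$.*

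*(b) If $k_{\mathcal Z}$ is exchangeable, then every algorithm has $R_T\ge c\min\{1/\rho,\rho T\}$ with probability at least $c$, for every $\sigma\geq0$. Here $c>0$ depends only on $\mathcal X$ and $k_{\mathcal X}$.*

*Proof.* See Appendix C. ∎

If the mean task covariance is bounded below, the regret is $\tilde O(\sigma\sqrt T+1)$ for any number of tasks. Independent tasks have $\rho=M^{-1/2}$, and for $T\ge M$ they cost an additive $\tilde\Theta(\sqrt M)$.

## 6 Conclusion

For Matérn kernels and a given norm bound, optimizing an average of tasks has the same worst-case regret as optimizing one task, up to logarithms and at every noise level. The task spectrum determines when the regret is smaller still, and for $\nu>d/2$ randomization is necessary. Under smooth GP priors the price of the tasks is additive.

Several questions remain. The logarithmic factors are not optimized, and for $M=1$ the single-task results cited above have fewer of them. Our lower bounds match for each spectrum, but not for every individual task kernel with small $\rho$. We also do not prove a multi-task lower bound for the term $\sigma\sqrt T$ in Theorem 4. Finally, the constants of MT-MPE were chosen for the analysis, and the algorithm has not been tested empirically.

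## A Proof of Theorem 1 and Corollary 1

Under all three conditions, $V$ is nondecreasing, $V(t)/t$ is nonincreasing, and

$$\rho^2\min(1,t)\le V(t)\le t. \tag{11}$$

In particular, $N_{jl}$ exists, and $n\mapsto n\sqrt{V(T/n)}$ is nondecreasing.

### A.1 Accuracy of One Phase

Lemmas 1 and 2 analyze Steps 1 and 2. Lemma 3 combines them to bound the gaps of the queried points.

**Lemma 1.** *Let $p_l(x)=\sum_{x'\in S_l}u_{l,x'}(x)\phi(x')$. For $0\le l\le j$ and $x\in\mathcal C_j$,*

$$|S_l|\le D_{\mathcal C_j}(s_l),\qquad\|\phi(x)-p_l(x)\|\le s_l,\qquad\|u_l(x)\|_2\le1 .$$

*Proof.* The claims are immediate for an inactive level.

At an active level, each addition multiplies $\det(I+s_l^{-2}K_S)$ by more than $2$, by (3) and the Schur complement formula. If $n$ additions occur, then $\gamma_n(\mathcal C_j,s_l)>\frac n2\log2>n/3$. Hence the number of additions cannot reach $D_{\mathcal C_j}(s_l)$.

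Expanding the square shows that, at termination, the left side of (3) equals $\|\phi(x)-p_l(x)\|^2+s_l^2\|u_l(x)\|_2^2$. This is at most $s_l^2$, which gives the other two claims. ∎

**Lemma 2.** *In the rule (4)–(6), suppose $z_\tau=g(m_\tau)+\xi_\tau$, where $\xi_\tau$ has mean zero and variance at most $v$ given the past and $m_\tau$. Define $\mathcal E_N(g)=\sum_i\min(i,N)(g^{[i]})^2$. Then*

$$\mathbb EQ=\bar g,\qquad\mathbb E(Q-\bar g)^2\le\frac8{N^2}\big[\log(eN)\,\mathcal E_N(g)+Nv\big].$$

*Proof.* Write $g=g'+g''$, where $g'$ is the projection onto the span of $e_1,\dots,e_{N'}$. The norm of $g'$ in the RKHS of $P$ satisfies $\|g'\|_P^2=H\sum_{i\le N'}i(g^{[i]})^2$. Put

$$a_\tau=(g'-h_{\tau-1})(m_\tau),\qquad c_\tau=g''(m_\tau)+\xi_\tau,\qquad\eta_\tau=\frac1{2\omega(m_\tau)} .$$

Then $z_\tau-h_{\tau-1}(m_\tau)=a_\tau+c_\tau$. Also $\eta_\tau\le1$ and $\eta_\tau P(m_\tau,m_\tau)\le1$. By (5) and the reproducing property,

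$$\|g'-h_\tau\|_P^2-\|g'-h_{\tau-1}\|_P^2\le-2\eta_\tau a_\tau(a_\tau+c_\tau)+\eta_\tau(a_\tau+c_\tau)^2=\eta_\tau(c_\tau^2-a_\tau^2).$$

Summing over $\tau$ gives $\sum\eta_\tau a_\tau^2\le\|g'\|_P^2+\sum\eta_\tau c_\tau^2$. The sampling law gives $\mathbb E[\eta_\tau c_\tau^2]\le\frac12\big(\overline{(g'')^2}+v\big)$.

Given the past, each summand of (6) has mean $\bar g$. Its conditional variance is at most the conditional mean of $4\eta_\tau^2(a_\tau+c_\tau)^2\le8\eta_\tau(a_\tau^2+c_\tau^2)$. Martingale increments are orthogonal, so

$$N^2\,\mathbb E(Q-\bar g)^2\le8\big[\|g'\|_P^2+N\,\overline{(g'')^2}+Nv\big].$$

Finally, $1\le H\le\log(eN)$ and $\overline{(g'')^2}=\sum_{i>N}(g^{[i]})^2$. ∎

**Lemma 3.** *With probability at least $1-\delta$, the following statements hold together.*

1. *Every point of $\mathcal X$ has gap at most $4\Delta_1$.*
2. *For all $j'>j\geq 1$, every point of $\mathcal C_{j'}$ has gap at most $13\Delta_j$.*
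3. *For all $j$, every point of $\mathcal C_j$ has gap at most $26\Delta_j$.*

*Proof.* In phase $j$, let $\tilde f=f-\mu_j$, and let $\tilde F$ be its average over tasks. For $x\in\mathcal C_j$, let $g_{l,x}(m)$ be the inner product of $w_l(x)$ with the values of $\tilde f(\cdot,m)$ on $S_l$ and $S_{l-1}$. Define

$$\mathrm{bias}_j(x)=\tilde F(x)-\sum_{x'\in S_j}u_{j,x'}(x)\tilde F(x').$$

We first establish the following bounds, for all $j$, all $x\in\mathcal C_j$ and all active $l$:

$$\mathrm{bias}_j(x)^2\le\Delta_j^2,\qquad\mathcal E_{N_{jl}}(g_{l,x})\le9s_l^2B_j^2V(N_{jl}),\qquad\max_{\mathcal X_1}F^2\le\Delta_1^2, \tag{12}$$

$$\sup_{x'\in\mathcal X}|F(x')-F(\pi_jx')|\le\rho B_1s_j . \tag{13}$$

By Lemma 1, the vector $q=p_l(x)-p_{l-1}(x)$ has norm at most $3s_l$.

*Condition 3.* Write $f=\sum_if_i\otimes e_i$ with $\sum_i\|f_i\|^2/\kappa_i\le B^2$, where the sums run over $\kappa_i>0$. Cauchy–Schwarz and (2) give $\|F\|=\|\sum_i\bar e_if_i\|\le\rho B$. With Lemma 1, this proves (13) and the first and third parts of (12). Since $g_{l,x}^{[i]}=\langle f_i,q\rangle$,

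$$\mathcal E_N(g_{l,x})\le9s_l^2\sum_i\min(i,N)\|f_i\|^2\le9s_l^2B^2V(N).$$

*Conditions 1 and 2.* Here $F/\rho\sim\mathcal{GP}(0,k_{\mathcal X})$ and $B_1\geq 1$. Inequality (13) is trivial under condition 1. Under condition 2, the derivative bound shows that it holds for all $j$ with probability at least $1-\delta/2$.

Given the history before phase $j$, the designs are fixed, and $\tilde f$ is a centered GP whose covariance is dominated by the prior covariance. Thus $\mathrm{bias}_j(x)$ has conditional variance at most $\rho^2s_j^2$, and $g^{[i]}_{l,x}$ has conditional variance at most $9s_l^2\kappa_i$.

Now let $W$ be any nonnegative quadratic form in a centered Gaussian vector, with $\mathbb EW\le v$. Diagonalization and convexity give $\mathbb Ee^{W/(4v)}\le\mathbb Ee^{\zeta^2/4}=\sqrt2$, where $\zeta\sim N(0,1)$. Hence $\mathbb P(W>B_j^2v)\le\sqrt2e^{-\beta_j}$. This bounds the failure probability of each inequality in (12) at each point. Counting the third inequality with phase 1, phase $j$ has at most $(j+2)|\mathcal X_j|$ such events.

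*The median.* Under any of the conditions, fix $f$ and the history before phase $j$, and suppose the first two parts of (12) hold at $x$. The input to level $l$ is $g_{l,x}(m_\tau)$ plus centered noise. By orthogonality of the noise terms, its conditional variance is at most $\sigma^2\|w_l(x)\|_2^2\le2\sigma^2$.

By Lemma 2 and (7), given everything that precedes it, $Q_l(x)$ has mean $\bar g_{l,x}$ and variance at most $\Delta_j^2/(4j)$. The means telescope, because all inactive levels use the design $\{x^0\}$. So each run, given the earlier runs, satisfies

$$\mathbb EZ(x)=F(x)-F(x^0)-\mathrm{bias}_j(x),\qquad\operatorname{Var}Z(x)\le\Delta_j^2/4 .$$

By Chebyshev's inequality, a run deviates from this mean by more than $\Delta_j$ with conditional probability at most $1/4$. The median deviates that far only if at least half of the runs do. By the Azuma–Hoeffding inequality, this has probability at most $e^{-b_j/8}\le e^{-\beta_j}$.

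The total failure probability is therefore at most

$$\frac\delta2+\sum_{j\ge1}\big(\sqrt2(j+2)+1\big)|\mathcal X_j|e^{-\beta_j}\le\frac\delta2+\sum_{j\ge1}\frac{6\delta}{20j^2}\le\delta .$$

*Elimination.* On the good event, $\hat F_j$ is within $2\Delta_j$ of $F-F(x^0)$ on $\mathcal C_j$. By (13), $\hat F_j\circ\pi_j$ is within $3\Delta_j$ of $F-F(x^0)$ on $\mathcal A_j$. By induction, $x^*$ is never eliminated, and every point of $\mathcal A_{j+1}$ has gap at most $12\Delta_j$. Applying (13) again gives statement 2.

Statement 1 follows from (13) and the third part of (12). Statement 3 follows from the first two, because $B_j$ is nondecreasing and so $\Delta_{j-1}\le2\Delta_j$. ∎

### A.2 Proof of Theorem 1

The next lemma bounds the cost of one level, including a level that is unfinished at time $T$. Let $T_{jl}$ be the number of rounds up to $T$ spent on level $l$ of phase $j$, over all runs. Only pairs with $T_{jl}>0$ are considered.

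**Lemma 4.** *Let $j\le J$ and $t=T_{jl}/(b_jn_{jl})$. Then, for an absolute constant $C$,*

$$\Delta_jt\le C\big[Js_lB_j\sqrt{V(t)}+\sigma\sqrt{Jt}\big].$$

*Proof.* If $t\le2$, then (11) gives $\rho t\le2\sqrt{V(t)}$, and the claim follows from $s_j\le s_l$.

If $t>2$, the integer $N=\lceil t\rceil-1$ satisfies $t/2\le N<t\le N_{jl}$. It therefore violates (7). Take square roots, and use $j\le J$ and $\log(eN)\le\log(eT)\le J$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 3, and fix $T$ and $j\le J$. Phases after $j$ contribute at most $13\Delta_jT$ to the regret. The opening evaluations of phases $1,\dots,j$ contribute at most $52\rho B_j\le104\Delta_jT$, since $s_jT\ge1/2$.

Consider level $l$ of a phase $i\le j$, and write $n=n_{il}$. By Lemma 1, $n\le2D(s_l)$. By Lemma 4, this level contributes at most

$$26\Delta_iT_{il}\le C\Big[Jb_jB_j\,s_l\,n\sqrt{V(T/n)}+\sigma\sqrt{Jb_j\,n\,T_{il}}\Big].$$

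By monotonicity, $n\sqrt{V(T/n)}\le2D(s_l)\sqrt{V(T/D(s_l))}$ and $n\le2D(s_j)$. There are at most $J^2$ pairs $(i,l)$, so $\sum_{i,l}\sqrt{T_{il}}\le J\sqrt T$. Summing over the pairs and using $b_j\le9\beta_j$ proves (9). ∎

### A.3 Proof of Corollary 1

Let $n=\lceil3\gamma\rceil$. If $n>T$, the bound $R_T\le4\rho B_1T$ from Lemma 3 suffices. Otherwise put $q=\lfloor T/n\rfloor$ and $s=\sigma/(\rho\sqrt q)$.

Repeat any $n$ design points $q$ times each, and attach independent uniform tasks. Let $K$ be the multi-task Gram matrix. The function $\det(I+\sigma^{-2}K)$ is a convex quadratic in each feature vector separately, and the mean features have kernel $\rho^2k_{\mathcal X}$. Applying Jensen's inequality to one vector at a time gives $\gamma_n(\mathcal X,s)\le\gamma_T\le n/3$. Hence $D(s)\le n$.

If $4s>1$, then $\rho T\le4\sigma\sqrt{2nT}$, and Lemma 3 again suffices. Otherwise take the largest $j\le J$ with $s_j\ge4s$. Then $\rho s_jT\le\max\{1,8\sigma\sqrt{2nT}\}$, and $D(s_l)\le n$ for all $l\le j$.

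Under conditions 1 and 2, $\beta_j$ is logarithmic in $T$. So (9) and (11) give $R_T=\tilde O(\sqrt{nT})$.

Under condition 3, run the greedy construction (3) on all of $\mathcal X$ at scale $s_j/4$. By the proof of Lemma 1, $\phi(\mathcal X)$ lies within $s_j/4$ of a subspace of dimension at most $n$. A maximal $s_j/2$-separated set of projections then yields an $s_j$-net, so $|\mathcal X_j|\le(1+4/s_j)^n$. Thus $\beta_j=\tilde O(n)$. Since $V\le1$, (9) gives $R_T=\tilde O(n\sqrt T+n^2)$. Together with $R_T=O(T)$, this is $\tilde O(n\sqrt T)$. ∎

## B Proof of Theorems 2 and 3

### B.1 Proof of Theorem 2(a)

We bound $D_A$ by the projection argument of Vakili et al. (2021).

**Lemma 5.** *Let $k_{\mathcal X}$ be stationary with spectral density $p(\xi)\le C\|\xi\|^{-2\nu-d}$. This holds for the squared exponential kernel and for Matérn kernels of smoothness at least $\nu$. Then $\|\phi(x)-\phi(x')\|^2\le C\|x-x'\|^{\min(\nu,2)}$. Moreover, if $A$ lies in a cube of side $h$ and $0<s\le1$, then*

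$$D_A(s)\le C(1+h^ds^{-d/\nu})\log(e/s).$$

*Proof.* Use the features $\phi(x)=e^{\mathrm i\xi^\top x}$ in $L^2(p)$, viewed as a real Hilbert space. The first claim follows from $|e^{\mathrm iz}-1|^2\le4|z|^{\min(\nu,2)}$, because $p$ has a finite moment of that order.

Fix an integer $q>\nu$. On a cube with center $x_0$ and side $\eta$, approximate $\phi(x)$ by

$$\mathbf 1\{\|\xi\|\le1/\eta\}\,e^{\mathrm i\xi^\top x_0}\sum_{k<q}\frac{(\mathrm i\xi^\top(x-x_0))^k}{k!}.$$

These functions lie in a space whose dimension depends only on $d$ and $q$. The squared error is at most

$$C\int\min\{1,(\eta\|\xi\|)^{2q}\}\,\|\xi\|^{-2\nu-d}\,d\xi\le C\eta^{2\nu}.$$

Cover $A$ by cubes of side $\eta=cs^{1/\nu}$ with $c$ small. Then $\phi(A)$ lies within $s/2$ of a subspace of dimension at most $n_0$, where $1\le n_0\le C(1+h^ds^{-d/\nu})$.

The Gram matrix of any $n$ points is therefore a sum of two positive semidefinite matrices. The first has rank at most $n_0$ and trace at most $n$. The second has trace at most $ns^2/4$. Hence

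$$2\gamma_n(A,s)\le n_0\log\Big(1+\frac n{n_0s^2}\Big)+\frac n4 .$$

Take $n=n_0k$ with $k=\lceil10\log(e/s)\rceil$. Then $\log(1+k/s^2)\le2k/5$, so $2\gamma_n(A,s)\le0.65n<2n/3$. ∎

*Proof of Theorem 2(a).* By Lemma 5, for $j\le J$ we have $\beta_j\le C\log(eT/\delta)$ and $D(s_j)\le CJs_j^{-1/\alpha}$. Denote the two terms of (10) by $\Psi'$ and $\Psi''$, and put

$$s'=\Big(\frac{\sigma^2}{\rho^2B^2T}\Big)^{\frac\nu{2\nu+d}},\qquad s=\max\{s',\,T^{-\min(\alpha,1)}\}.$$

Then $\Psi'=\rho Bs'T$. If $s>1$, we have $R_T\le2\rho BT\le2\Psi'$. Otherwise, apply (9) with the largest $j$ such that $s_j\ge s$. This $j$ is at most $J$, and $s_j<2s$.

The first term of (9) is at most $2\Psi'+2\rho BT^{(1-\alpha)_+}\le2\Psi_T$, since $\rho^2\le\kappa_1$.

The second term vanishes if $\sigma=0$. Otherwise it is at most $CJ^2\sqrt{\beta_j}\,\sigma\sqrt T\,(s')^{-1/(2\alpha)}=CJ^2\sqrt{\beta_j}\,\Psi'$.

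For the third term, let $n=s_l^{-1/\alpha}\in[1,T]$ and $i_0=\lfloor T/n\rfloor\geq1$. Since the $\kappa_i$ are nonincreasing, $V(T/n)\le2\max_{i\le\min(i_0,M)}i\kappa_i$. For $i\le i_0$ we have $n^{1-\alpha}\le(T/i)^{(1-\alpha)_+}$. Therefore

$$Bs_lD(s_l)\sqrt{V(T/D(s_l))}\le CJB\,n^{1-\alpha}\sqrt{V(T/n)}\le CJ\,\Psi''.$$

So the third term is at most $CJ^4\beta_j\Psi''$. Adding the three terms proves the claim. ∎

### B.2 Proof of the Lower Bounds

We use bump functions, as in Bull (2011) and Scarlett et al. (2017). The Matérn RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm (Wendland, 2005, Chapter 10). A fixed smooth bump, rescaled to width $h\le1$, has norm $O(h^{-\nu})$ in this space. Hence there is a constant $c_0\in(0,1]$ with the following property. For every $n\geq 1$, there are $n$ nonnegative functions $\psi_1,\dots,\psi_n$ on $\mathcal X$ with disjoint supports, norms at most one, and maxima $c_0n^{-\alpha}$.

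Lemma 6 treats the cost of searching among tasks, and Lemma 7 treats the cost of noise. In both lemmas the algorithm is arbitrary and may be randomized, and the noise is i.i.d. $N(0,\sigma^2)$.

**Lemma 6.** *Let $g_1,\dots,g_N:\mathcal Z\to\mathbb R$ have disjoint supports, $k_{\mathcal Z}$-norms at most one, and averages at least $\mu>0$. Let $n\geq1$ be an integer with $nN\le T$. Then, for some $f=B\psi_a\otimes g_i$, we have $R_T\ge cBn^{1-\alpha}N\mu$ with probability at least $5/8$.*

*Proof.* Take $8n$ bumps, draw $(a,i)$ uniformly, and put $t=nN$. Couple the runs on $f$ and on $0$ by using the same noise and the same random seed.

In the run on $0$, each query lies in the support of at most one product $\psi_a\otimes g_i$. So the support of $f$ is hit within $t$ rounds with probability at most $1/8$. The expected number of these rounds with design point in the support of $\psi_a$ is at most $t/8$. This number therefore reaches $t/2$ with probability at most $1/4$.

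Outside these two events, the runs agree for $t$ rounds, and at least $t/2$ rounds have gap at least $Bc_0(8n)^{-\alpha}\mu$. Averaging over $(a,i)$ gives a fixed pair with the stated property. ∎

**Lemma 7.** *Suppose $\|g\|_{k_{\mathcal Z}}\le1$, $|g|\le\lambda$, $\bar g=\mu>0$ and $0<\sigma\le\lambda B\sqrt T$. Then, for some $f=B\psi_a\otimes g$, with probability at least $3/4$,*

$$R_T\ge c\,\mu BT\Big(\frac{\sigma^2}{\lambda^2B^2T}\Big)^{\frac{\nu}{2\nu+d}}.$$

*Proof.* Let $z=(\lambda^2B^2T/\sigma^2)^{1/(1+2\alpha)}\ge1$, and take $n=\lceil16z\rceil$ bumps. Let $T_a$ count the rounds spent in the support of $\psi_a$. Under the zero function, some $a$ has $\mathbb E_0T_a\le T/n$, and hence $\mathbb P_0(T_a\ge T/2)\le1/8$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_f)\le\frac Tn\cdot\frac{\lambda^2B^2n^{-2\alpha}}{2\sigma^2}=\frac12\Big(\frac zn\Big)^{1+2\alpha}\le\frac1{32}.$$

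Pinsker's inequality gives $\mathbb P_f(T_a\ge T/2)\le1/4$. When $T_a<T/2$, we have $R_T\ge\frac T2Bc_0n^{-\alpha}\mu$. The claim follows because $n\le17z$. ∎

*Proof of Theorem 2(b).* It suffices to obtain each term of (10) separately. The constant function $g\equiv\rho$ has norm one. Lemma 7 with $\lambda=\mu=\rho$ gives the first term when $\sigma>0$, and that term vanishes when $\sigma=0$.

For the second term, fix $i\le\min(T,M)$ with $\kappa_i>0$. We choose $N\in[i/2,i]$ disjoint blocks of tasks, each containing a fraction $p\ge1/(2N)$ of all tasks.

- For an exchangeable kernel, take $N=i$ blocks of size $\lfloor M/i\rfloor$.
- For a Walsh kernel, take $N=2^{\lfloor\log_2i\rfloor}$ equal consecutive blocks.

In both cases, the indicator of a block lies in the span of eigenfunctions with eigenvalue at least $\kappa_i$. Its squared norm is thus at most $p/\kappa_i$. After multiplication by $\sqrt{\kappa_i/p}$, it has norm at most one and average $\mu=\sqrt{p\kappa_i}$. Hence $N\mu\ge\frac12\sqrt{i\kappa_i}$. Apply Lemma 6 with $n=\lfloor T/i\rfloor$ if $\alpha<1$, and with $n=1$ otherwise. ∎

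*Proof of Theorem 2(c).* The function $g=(\rho M)^{-1}\sum_{m'}k_{\mathcal Z}(\cdot,m')$ has norm one and average $\rho$, and $|g|\le1$. Apply Lemma 7 with $\lambda=1$. Then apply Lemma 6 with $N=1$, taking $n=T$ if $\alpha<1$ and $n=1$ otherwise. ∎

*Proof of Theorem 3.* Let $n=\lfloor T/M\rfloor$ if $\alpha<1$, and $n=1$ otherwise. Run the algorithm on the zero function for $nM$ rounds. Among $2n$ bumps, some $\psi_a$ receives at most $M/2$ queries in its support. Let $U$ be the set of tasks never queried there, so that $|U|\ge M/2$.

The task kernel matrix is at least $I/2$. Hence $g=\mathbf 1_U/\sqrt{2|U|}$ has norm at most one, and $\bar g\ge1/(2\sqrt M)$.

The function $f=B\psi_a\otimes g$ vanishes at all $nM$ queries, so the algorithm makes the same queries on $f$. At least half of them lie outside the support of $\psi_a$. Therefore

$$R_T\ge\frac{nM}2\cdot\frac{Bc_0(2n)^{-\alpha}}{2\sqrt M}\ge cB\sqrt M\,(T/M)^{(1-\alpha)_+}.\qquad∎$$

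## C Proof of Theorem 4

Put $G=F/\rho$. Its law $\mathcal{GP}(0,k_{\mathcal X})$ does not depend on the tasks or on $\sigma$.

### C.1 Proof of Theorem 4(a)

The following growth property is known for cubes and $\nu>2$ (see Iwazaki, 2025, Lemma 2). We prove the form needed here by a standard perturbation argument.

**Lemma 8.** *There is a constant $c_\delta>0$ such that, with probability at least $1-\delta$, we have $G(x^*)-G(x)\ge c_\delta\|x-x^*\|^2$ for all $x\in\mathcal X$.*

*Proof.* Let $\ell$ be the length scale. The RKHS contains $e^{-\|x\|^2/(2\ell^2)}$ and its products with the $d$ coordinates of $x$. Each coordinate is a ratio of two of these functions, with denominator bounded below on $\mathcal X$. So if $\chi$ is the vector formed by an orthonormal basis of their span, then $\|\chi(x)-\chi(x')\|\ge c\|x-x'\|$ on $\mathcal X$.

Decompose $G=G'+a^\top\chi$, where $a$ is standard Gaussian and independent of the continuous process $G'$. Given $G'$, the function $\Phi(a)=\max_x\{G'(x)+a^\top\chi(x)\}$ is convex and Lipschitz, and $\chi(x^*)$ is a subgradient at $a$.

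Alexandrov's theorem states that a convex function on Euclidean space has a second-order Taylor expansion almost everywhere (Evans and Gariepy, 1992, Section 6.4). Together with the Lipschitz property, this gives almost surely a finite $\Lambda>0$ such that

$$G(x)+v^\top\chi(x)\le\Phi(a+v)\le G(x^*)+v^\top\chi(x^*)+\Lambda\|v\|^2\qquad\text{for all }x,v .$$

Choosing $v=(\chi(x)-\chi(x^*))/(2\Lambda)$ gives $G(x^*)-G(x)\ge c^2\|x-x^*\|^2/(4\Lambda)$. The best growth constant is thus almost surely positive, and a sufficiently small $c_\delta$ works. ∎

*Proof of Theorem 4(a).* Work on the events of Lemmas 3 and 8. For $j\le J$, both $b_j$ and $B_j^2$ are at most $CJ$. Every point of $\mathcal C_j$ lies within distance $C\sqrt{\Delta_j/\rho}=C\sqrt{B_js_j}$ of $x^*$. Lemma 5 with $\nu=2$ then shows that every active level satisfies

$$n_{jl}\le2D_{\mathcal C_j}(s_j)\le CJ^{1+d/4},\qquad s_l<\mathrm{rad}_j\le C\sqrt{\Delta_j/\rho}.$$

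Let $t\le T$ be as in Lemma 4. Using $s_l\le1$ in that lemma gives

$$\Delta_jt\le C\big[J^{3/2}\sqrt{V(T)}+\sigma\sqrt{JT}\big].$$

Using instead $s_l\le C\sqrt{\Delta_j/\rho}$ and $V(t)\le t$ gives

$$\Delta_jt\le C\big[J^{3/2}\sqrt{\Delta_jt/\rho}+\sigma\sqrt{JT}\big].$$

Solving this quadratic inequality yields $\Delta_jt\le C[J^3/\rho+\sigma\sqrt{JT}]$.

The level contributes at most $26\,b_jn_{jl}\Delta_jt$ to the regret. Summing over at most $J^2$ pairs $(j,l)$ gives

$$CJ^{7+d/4}\Big[\sigma\sqrt T+\min\big\{1/\rho,\sqrt{V(T)}\big\}\Big].$$

The opening evaluations and the phases after $J$ contribute at most $C\rho B_J$. This is absorbed, because $\rho\le\min\{1/\rho,\sqrt{V(T)}\}$. Finally, Lemma 3 also gives $R_T\le4\rho B_1T$, which supplies the remaining entry of the minimum. ∎

### C.2 Proof of Theorem 4(b)

Reveal the whole function $f(\cdot,m)$ to the learner when task $m$ is first queried. Label the revealed functions $f_1,f_2,\dots$ in order of appearance, and append the unqueried tasks at the end. Given their shared Gaussian component, the tasks are i.i.d., and each new label is chosen without seeing any unrevealed function. So the relabeled sequence has the law of the original one, and it is independent of the noise and the learner's seed.

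Let $1\le n\le M$ and $F_n=n^{-1}\sum_{i\le n}f_i$. The point $x_{n+1}$ is determined by $f_1,\dots,f_n$, the noise and the seed. For $i\le n$, the cross-covariance of $f_i$ with $F$ is $\rho^2k_{\mathcal X}$. Its cross-covariance with $F_n$ is $v_nk_{\mathcal X}$, where $v_n=\theta+(1-\theta)/n\ge1/n$. Hence

$$\mathbb E[F\mid f_1,\dots,f_n]=\frac{\rho^2}{v_n}F_n,$$

and this process has the law of $\rho^2v_n^{-1/2}G$.

Put $w=\mathbb E\max_xG(x)>0$. It follows that $\mathbb EF(x_{n+1})\le\rho^2\sqrt n\,w$, which also holds for $n=0$. On the other hand, $\mathbb EF(x^*)=\rho w$.

Let $t_0=\min\{T,\lceil1/(4\rho^2)\rceil\}$. Since $\rho^2\ge1/M$, we have $t_0\le M$. Each of the first $t_0$ rounds has expected gap at least $\rho w/2$, so

$$\mathbb ER_{t_0}\ge\frac{\rho wt_0}2\ge\frac w8\min\{1/\rho,\rho T\}.$$

Also $0\le R_{t_0}\le\rho t_0(\max G-\min G)$, and the range of $G$ has a finite second moment. By the Paley–Zygmund inequality, $R_{t_0}\ge\frac12\mathbb ER_{t_0}$ with probability at least $w^2/\big(16\,\mathbb E(\max G-\min G)^2\big)$. Since $R_T\ge R_{t_0}$, the claim follows. ∎
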